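# A Local-to-Global Analysis of Thompson Sampling and Entropy Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that regret bounds scaling with the entropy $H$ of the optimal action follow from the learnability of small action sets. Suppose that, for every horizon $n\le T$, each set of at most $n^2$ actions can be learned by some method with regret $\kappa n^\rho$, where $\kappa\ge1$ and $1/2\le\rho<1$. Then, under every prior, the full problem admits a policy with expected regret $O(\kappa(1+H)^{1-\rho}T^\rho\log T)$. The family of models and the feedback accompanying each reward are arbitrary, and the size of the family does not enter. When the family is convex, Thompson sampling itself attains this bound. In that case we also characterize its worst-case information ratio, up to a factor $\log T$ in each direction, by the minimax regret of the small subproblems.

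## 1 Introduction

A decision-maker facing an unknown system learns about it through the actions she takes. When there are many more actions than periods, she can succeed only if observations from some actions tell her about others. Her performance then depends on the *information structure* of the problem and on how uncertain she is about which action is best.

Russo and Van Roy (2016) separated these two influences. They bounded the expected regret of Thompson sampling by $\sqrt{\Gamma H(A^*)T}$, where $H(A^*)$ is the entropy of the optimal action and $\Gamma$ bounds the *information ratio*. They then bounded $\Gamma$ for independent arms, full information, linear bandits and semi-bandits. Each time, the result matched a known lower bound up to a logarithmic factor.

This agreement raises two questions. The first is whether it is a coincidence. Thompson sampling makes no attempt to seek information, and it performs poorly in some problems. Why should its information ratio measure what *every* algorithm must pay?

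The second is when regret can be controlled by the entropy of the optimal action alone. General bounds for non-convex families depend on the complexity of the whole model, which can be far larger. Alternatively they pass to the convex hull, which can be far harder to learn.

We answer both questions with one quantity: the minimax regret of the subproblems obtained by deleting all but a few actions.

### 1.1 Preview of Results

We use the formulation of Russo and Van Roy, with a fixed action set and outcomes that are independent over time given the model. Let $\mathcal R_{\rm loc}(n)$ be the largest $n$-period minimax regret of a subproblem with at most $n^2$ actions. Suppose that $\mathcal R_{\rm loc}(n)\le\kappa n^\rho$ for $n\le T$, with $\kappa\ge1$ and $1/2\le\rho<1$. Throughout, $C$ denotes a universal constant that may change between occurrences.

For a convex family and any prior, Thompson sampling satisfies
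$$
\mathbb E[\mathrm{Regret}(T)]\le C\kappa\,\big(1+H(A^*)\log T\big)^{1-\rho}\,T^\rho \tag{1}
$$
(Proposition 1). Thus, up to the entropy factor and a logarithm, it inherits any such rate that some algorithm achieves on all small action sets. If it fails on a convex family, there is a small set of actions on which every algorithm fails. For $\rho=1/2$ we also prove a converse: the best constant $\kappa^2$ and the worst-case information ratio agree up to a factor $\log T$ (Corollary 1).

Without convexity, Thompson sampling can incur linear regret even when $\kappa\le3$ and $H(A^*)=\log(2T)$. Our main result is that the entropy bound nevertheless survives. For **every** family and prior, a policy that samples lists of actions from the posterior satisfies
$$
\mathbb E[\mathrm{Regret}(T)]\le C\kappa\,\big(1+H(A^*)\big)^{1-\rho}\,T^\rho\log T \tag{2}
$$
(Proposition 2).

Finally, if entropy is replaced by $\log|\mathcal A|$, no assumption about rates is needed. For every family, prior and $n\le T$, some policy satisfies
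$$
\mathbb E[\mathrm{Regret}(T)]\le C\Big(\mathcal R_{\rm loc}(n)+\sqrt{n\log T}\Big)\Big(\frac Tn+\log|\mathcal A|\,\log^2T\Big) \tag{3}
$$
(Proposition 3). Section 7 gives examples on which these results are sharp or their hypotheses are needed.

### 1.2 Related Work

Russo and Van Roy (2018) exhibited information structures in which Thompson sampling fails, and proposed minimizing the information ratio instead. The converse results we know of concern such optimized policies. Building on Lattimore and György (2021), Lattimore (2022) showed that an optimized ratio determines the regret exponent of any adversarial partial monitoring game with finitely many actions. Our converse concerns Thompson sampling, and its constants do not depend on the problem.

The decision-estimation coefficient (Foster et al., 2021, 2023) characterizes minimax regret up to a factor measuring the complexity of estimating the model. For convex families this factor can be replaced by $\log|\mathcal A|$ (Foster et al., 2022), or by the logarithm of a fractional covering number (Chen et al., 2024). Bounds (2) and (3) need neither convexity nor a separate estimation factor. The price is that our complexity measure is the value of a small multi-period problem. Our Lemma 1 uses the change of measure to a mixture model that is standard in this literature.

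Bakhtiari et al. (2025) bounded the information ratio of Thompson sampling for certain convex bandits by grouping models according to optimal value and studying finite tuples of models. Section 4 uses a related decomposition. The hard configurations it produces resemble those behind the haystack dimension (Amin et al., 2011) and the star number (Hanneke and Yang, 2015). Sellke and Valiant (2026) proved a different optimality property: with independent arms, Thompson sampling is 2-competitive in expected mistakes.

Solving a large problem through small random subproblems goes back to Clarkson (1995), and Lemma 2 is a sample compression argument in the sense of Littlestone and Warmuth (1986). Our policy also borrows dyadic lifetimes from tracking algorithms (György et al., 2012), and the idea of a master that schedules bandit algorithms (Agarwal et al., 2017).

## 2 Problem Formulation

The action set $\mathcal A$ is finite. Outcomes lie in a Borel subset $\mathcal Y$ of a Euclidean space, and $R:\mathcal Y\to[0,1]$ is a known reward function. A *model* $p=(p_a)_{a\in\mathcal A}$ specifies an outcome distribution for each action, and $f_p(a)$ is the mean reward under $p_a$.

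The true model $p^*$ is drawn from a prior on a family $\mathcal P$. Given $p^*$, the outcomes $Y_{t,a}\sim p_a^*$ are independent over time. In each period $t=0,\dots,T-1$, where $T\ge2$, the decision-maker chooses $A_t$ and observes $Y_{t,A_t}$.

Write $f^*=f_{p^*}$. Let $A^*$ be a maximizer of $f^*$, chosen as a function of $p^*$, and let $V^*=f^*(A^*)$. Expected regret is
$$
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t<T}\big(V^*-f^*(A_t)\big).
$$

**Posteriors.** A subscript $t$ on $\mathbb P$, $\mathbb E$ or the mutual information $I$ denotes conditioning on the actions and outcomes before period $t$. We fix versions of the posterior as functions of this history. They do not depend on the policy, and conditioning also on its internal randomization does not change them. Let $\alpha_t(b)=\mathbb P_t(A^*=b)$. Thompson sampling draws $A_t$ from $\alpha_t$.

**Subproblems.** For nonempty $B\subseteq\mathcal A$, let
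$$
\mathcal R(B,n)=\inf_\pi\sup_{p\in\mathcal P}\ \mathbb E_{p,\pi}\sum_{t<n}\Big(\max_{b\in B}f_p(b)-f_p(A_t)\Big),
$$
where $\pi$ may use only actions in $B$. Fix $\rho\in[1/2,1)$ and define
$$
\mathcal R_{\rm loc}(n)=\max_{|B|\le n^2}\mathcal R(B,n),\qquad 
\kappa=\max\Big\{1,\ \max_{1\le n\le T}\frac{\mathcal R_{\rm loc}(n)}{n^\rho}\Big\}.
$$
For each $B$ and $n$, fix a policy $\pi_{B,n}$ whose worst-case regret on $B$ is at most $\mathcal R(B,n)+1$.

If $\mathcal Y$ is finite, there are finitely many deterministic policies. The minimax theorem then shows that a bound on optimal expected regret valid for all priors also bounds minimax regret.

**Convexity.** We call a family *convex* if, for every probability measure $\mu$ on it, the model $(\int p_a\,d\mu(p))_a$ belongs to it. For finite $\mathcal Y$ this is ordinary convexity.

## 3 Basic Facts from Information Theory

Logarithms are natural. Let $D$ denote Kullback–Leibler divergence, and let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use three standard facts.

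**Fact 1.** For distributions $P,Q$ on $\mathcal Y$, we have $h^2(P,Q)\le\min\{2,D(P\|Q)\}$ and
$$
|\mathbb E_PR-\mathbb E_QR|\le\min\Big\{h(P,Q),\ \sqrt{D(P\|Q)/2}\Big\}.
$$

**Fact 2** (chain rule). Let $Z$ be a finitely valued function of $p^*$, and let $g_t(a)=I_t(Z;Y_{t,a})$. Under any policy, $\mathbb E\sum_tg_t(A_t)\le H(Z)$.

**Fact 3.** The function $\psi(w)=w\log w-w+1$ is nonnegative and lies above its tangents $1-w_0+w\log w_0$. Taking $w_0=2$, $2/3$ and $e$ gives
$$
\psi(w)\ge \frac w6\ \text{ for } w\ge2,\qquad \psi(w)\ge\frac13-w\log\frac32,\qquad \psi(w)\ge w-2.
$$

## 4 The Information Ratio of Thompson Sampling

We show that if Thompson sampling incurs large regret while gaining little information, then its posterior contains a small subproblem that is hard for every policy.

### 4.1 Extracting a Hard Subproblem

The first lemma treats a collection of actions, each of which looks mediocre under a reference model and is good under a model of its own.

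**Lemma 1.** Let $\nu$ be a finitely supported distribution over pairs $(p,b)$, where $p\in\mathcal P$ and $b$ is optimal for $p$. Let $\bar p$ be any model, not necessarily in $\mathcal P$. Suppose there are $s\in\mathbb R$ and $\varepsilon>0$ such that every pair in the support satisfies $p_a\ll\bar p_a$ for all $a$, and
$$
f_{\bar p}(b)\le s,\qquad f_p(b)\ge s+\varepsilon .
$$
Let $g=\mathbb E\,D(p_{b'}\|\bar p_{b'})$, where $(p,b)$ and $(p',b')$ are independent draws from $\nu$. Then $\varepsilon\le C\kappa(g+1/T)^{1-\rho}$.

*Proof.* Let $n=\min\{T,\lfloor1/(128g)\rfloor\}$, with $n=T$ if $g=0$. If $n<256$, then $g+1/T\ge2^{-15}$, and the claim follows from $\varepsilon\le1\le\kappa$. So assume $n\ge256$. Put $m=n^2$ and $\delta=1/(64n)$, so that $g+2/m\le\delta$.

Draw $(p^j,b_j)$, $j\le m$, independently from $\nu$, and write $h_j(a)=h(p^j_a,\bar p_a)$. By Fact 1, the average of $h_j(b_i)^2$ over all pairs $(i,j)$ has expectation at most $g+2/m$. Fix a realization in which this average is at most $\delta$. Define
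$$
G=\Big\{i:\sum_jh_j(b_i)^2\le2\delta m\Big\},\qquad B=\{b_i:i\in G\}.
$$
Markov's inequality gives $|G|\ge m/2$, so
$$
\frac1{|G|}\sum_{j\in G}h_j(a)^2\le4\delta\qquad\text{for every }a\in B. \tag{4}
$$

Fix any policy on $B$, and let $Q$ be the law of its trajectory under $\bar p$. For $j\in G$, let $L_t$ be the likelihood ratio of $p^j$ to $\bar p$ after $t$ observations. Let $F_j$ be the event that $L_t\in[1/4,4]$ for all $t\le n$. Let $\tau$ be the first exit time from this interval, capped at $n$.

Given the past and $A_t$, the $Q$-expectation of $\sqrt{L_{t+1}}$ is $\sqrt{L_t}\,(1-h_j(A_t)^2/2)$. Since $\mathbb E_QL_\tau=1$,
$$
\tfrac14Q(F_j^c)\le\mathbb E_Q\big(1-\sqrt{L_\tau}\big)^2=\mathbb E_Q\sum_{t<\tau}\sqrt{L_t}\,h_j(A_t)^2\le2\,\mathbb E_Q\sum_{t<n}h_j(A_t)^2 .
$$
By (4), the average of $Q(F_j^c)$ over $j\in G$ is at most $32n\delta=1/2$.

Under $p^j$, the regret of an action $a\in B$ is nonnegative, and by Fact 1 it is at least $\varepsilon-h_j(a)$. The policy's regret under $p^j$ is therefore at least
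$$
\frac14\Big(n\varepsilon\,Q(F_j)-\mathbb E_Q\sum_{t<n}h_j(A_t)\Big).
$$
Averaging over $G$ and using (4) once more,
$$
\kappa n^\rho\ge\mathcal R(B,n)\ge\frac n4\Big(\frac\varepsilon2-2\sqrt\delta\Big)=\frac{n\varepsilon}8-\frac{\sqrt n}{16}.
$$
Hence $\varepsilon\le9\kappa n^{\rho-1}$. Finally, $1/n\le\max\{1/T,256g\}$. ∎

### 4.2 A General Regret Bound

Call a finitely valued function $Z$ of $p^*$ *admissible* if it determines $A^*$ and, for each $z$, some convex subfamily of $\mathcal P$ contains $p^*$ almost surely on $\{Z=z\}$. If $\mathcal P$ is convex, then $Z=A^*$ is admissible. If $\mathcal P$ is a union of $k$ convex families, there is an admissible $Z$ with $H(Z)\le H(A^*)+\log k$.

**Proposition 1.** Let $Z$ be admissible. Under Thompson sampling, put $\Delta_t=\mathbb E_t[V^*-f^*(A_t)]$ and $J_t=I_t(Z;(A_t,Y_{t,A_t}))$. Then
$$
\Delta_t\le C\kappa\,(J_t\log T+1/T)^{1-\rho}\quad\text{almost surely}, \tag{5}
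$$
and consequently
$$
\mathbb E[\mathrm{Regret}(T)]\le C\kappa\,(1+H(Z)\log T)^{1-\rho}\,T^\rho .
$$

*Proof.* The regret bound follows from (5), Jensen's inequality and Fact 2. To prove (5), we work under the posterior and drop the subscript $t$. We may assume $J\le1$, since $\Delta\le1$.

Let $p^z=\mathbb E[p^*\mid Z=z]$ and $\bar p=\mathbb E[p^*]$, with mean rewards $f_z$ and $\bar f$. Let $b_z$ be the value of $A^*$ on $\{Z=z\}$. Then $p^z\in\mathcal P$, and $b_z$ is optimal for $p^z$. Thompson sampling plays $b_{Z'}$ for an independent copy $Z'$ of $Z$, so
$$
J=\mathbb E\,D\big(p^Z_{b_{Z'}}\,\big\|\,\bar p_{b_{Z'}}\big).
$$
Put $\bar m=\mathbb E\bar f(b_Z)$ and
$$
u(z)=f_z(b_z)-\bar f(b_z),\qquad x(z)=\bar f(b_z)-\bar m,\qquad e(z)=\big(\bar m-f_z(b_z)\big)_+ .
$$
Then $\mathbb E x(Z)=0$ and $\Delta=\mathbb E u(Z)$. Optimality gives $f_z(b_z)\ge\mathbb E f_z(b_{Z'})$, so $e(z)\le\mathbb E|\bar f(b_{Z'})-f_z(b_{Z'})|$. By Fact 1, $\mathbb E e(Z)\le\sqrt{J/2}$.

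Call $z$ *central* if $u(z)>|x(z)|/2$. We claim that
$$
u-x\le3u\,\mathbf 1\{\text{central}\}+3e .
$$
For central $z$ this holds because $-x\le2u$. For noncentral $z$ with $x\ge0$, the left side is at most zero. For noncentral $z$ with $x<0$, the left side is at most $3|x|/2$, while $e=(|x|-u)_+\ge|x|/2$. Taking expectations,
$$
\Delta\le3\,\mathbb E\big[u(Z)\mathbf 1\{Z\text{ central}\}\big]+3\sqrt{J/2}. \tag{6}
$$

Central values with $u\le1/T$ contribute at most $1/T$ to the expectation in (6). Partition the other central values into cells on which
$$
2\varepsilon<u\le4\varepsilon,\qquad (j-1)\varepsilon<x\le j\varepsilon ,
$$
where $\varepsilon\le1/4$ is a power of two and $j$ is an integer. Centrality forces $|x|<8\varepsilon$. There are thus at most 16 cells for each $\varepsilon$, and $N\le C\log T$ cells in all.

For a cell $S$ with probability $\beta_S>0$, let $J_S$ be the part of the expectation defining $J$ on which $Z,Z'\in S$. Apply Lemma 1 to the law of $(p^Z,b_Z)$ given $Z\in S$, with $s=\bar m+j\varepsilon$ and $g=J_S/\beta_S^2$. This gives
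$$
\mathbb E[u(Z)\mathbf 1\{Z\in S\}]\le4\varepsilon\beta_S\le C\kappa\big(\beta_S^{2\rho-1}J_S^{1-\rho}+\beta_ST^{\rho-1}\big).
$$
We have $\sum_S\beta_S\le1$ and $\sum_SJ_S\le J$. Hölder's inequality therefore yields $\sum_S\beta_S^{2\rho-1}J_S^{1-\rho}\le(NJ)^{1-\rho}$. Substituting in (6) and using $\sqrt J\le J^{1-\rho}$ proves (5). ∎

Any algorithm that works on arbitrary action subsets now supplies an analysis of Thompson sampling. If $\mathcal R(B,n)\le c\,n^\rho\log^k(2n|B|)$ for all $B$ and $n$, then $\kappa\le\max\{1,c(4\log T)^k\}$.

For example, linear bandits in dimension $d$ satisfy $\mathcal R(B,n)\le C\sqrt{dn\log(2n|B|)}$ (Lattimore and Szepesvári, 2020, Theorem 22.1). Proposition 1 then recovers the bound of Russo and Van Roy in the form $C\sqrt{d(1+H(A^*))T}\,\log T$, although its proof uses no linear structure.

### 4.3 A Converse

Define the worst-case information ratio at resolution $1/T$ by
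$$
\Gamma(T)=\sup\frac{\Delta^2}{J+1/T}.
$$
The supremum is over subsets $B\subseteq\mathcal A$, priors and tie-breaking rules. Here $\Delta$ is the first-period regret of Thompson sampling on the subproblem $B$, and $J$ is its information gain about the best action in $B$.

**Corollary 1.** If $\mathcal P$ is convex, $\mathcal Y$ is finite and $\rho=1/2$, then
$$
\frac{\kappa^2}{C\log T}\le1+\Gamma(T)\le C\kappa^2\log T .
$$

*Proof.* The upper bound is (5) applied to $B$, whose subproblems are also subproblems of $\mathcal A$.

For the lower bound, let $n\le T$ and $|B|\le n^2$. Every posterior is itself a prior. By the Cauchy–Schwarz inequality and Fact 2, Thompson sampling on $B$ therefore has expected regret at most $\sqrt{\Gamma(T)\,n\,(2\log n+1)}$ under every prior. By the minimax theorem, this also bounds $\mathcal R(B,n)$. ∎

## 5 An Entropy Bound for Arbitrary Families

In a non-convex family, information about $A^*$ may emerge only from a coordinated sequence of observations. The policies $\pi_{B,n}$ can perform such sequences, so we run them on lists drawn from the posterior.

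### 5.1 Sampling a List

A list of $n^2$ posterior samples is unlikely to contain $A^*$ when entropy is large. However, a policy uses at most $n$ entries of the list, and the others remain a representative sample. The next lemma uses this to transfer a guarantee for the listed candidates to all candidates.

**Lemma 2.** Let $n\ge2$ and $m=n^2$. Let $B_1,\dots,B_m$ be independent draws from a distribution $\nu$ on $\mathcal A$. Let $X^{\mathbf a}_b\in[0,M]$, for $\mathbf a\in\mathcal A^n$ and $b\in\mathcal A$, be random variables that are jointly independent of this list. Let $\hat{\mathbf a}$ be any random sequence of $n$ actions from the list, and put $X_b=X_b^{\hat{\mathbf a}}$. Then
$$
\mathbb E\sum_b\nu(b)X_b\le\frac4m\,\mathbb E\sum_{j=1}^mX_{B_j}+\frac{8M\log n}n .
$$

*Proof.* For an index tuple $\mathbf i\in\{1,\dots,m\}^n$, let $\mathbf a=(B_{i_1},\dots,B_{i_n})$ and
$$
\Phi_{\mathbf i}=\frac1M\Big(\frac m4\sum_b\nu(b)X^{\mathbf a}_b-\sum_jX^{\mathbf a}_{B_j}\Big).
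$$
Condition on the whole array of $X$ variables and on the entries indexed by $\mathbf i$. At least $m-n\ge m/2$ entries remain, and they are independent with law $\nu$.

Any random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le1-\mathbb E\xi/2\le e^{-\mathbb E\xi/2}$. Hence $\mathbb Ee^{\Phi_{\mathbf i}}\le1$. By Jensen's inequality, $\mathbb E\max_{\mathbf i}\Phi_{\mathbf i}\le\log(m^n)=2n\log n$. The sequence $\hat{\mathbf a}$ corresponds to some tuple, so rearranging gives the claim. ∎

### 5.2 List Thompson Sampling

A list represents a candidate only as long as that candidate's posterior probability has not grown much. The policy therefore divides the candidates into *groups*, each with its own lists, and reassigns candidates whose probabilities have grown.

One group is opened in each period $s$. Its lifetime $\ell_s$ is the largest power of two dividing $s$, with $\ell_0=T$.

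**Algorithm 1.** In period $t$:

1. **Reset.** From each nonempty group $s<t$, remove every member $b$ with $\alpha_t(b)>2\alpha_s(b)$. If the remaining members have total $\alpha_t$-mass less than $\beta_s/2$, remove them too.
2. **Expire.** Remove all members from any group with $s+\ell_s=t$.
3. **Open.** Form group $t$ from the set $S_t$ of actions that have positive posterior probability and belong to no group. Put $\beta_t=\alpha_t(S_t)$. If $\beta_t>0$, put $\nu_t=\alpha_t(\cdot\mid S_t)$ and $n_t=\lceil\beta_t\ell_t\rceil$.
4. **Prepare.** Each nonempty group $s$ with no unfinished *run* starts one. It draws $n_s^2$ actions independently from $\nu_s$ and initializes $\pi_{B,n_s}$ on the set $B$ drawn. A run finishes after $n_s$ steps.
5. **Sample.** Draw $b\sim\alpha_t$ and select the group containing $b$. Play the next action of that group's run, and pass the outcome to that run only. Update the posterior.

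**Proposition 2.** For every family $\mathcal P$ and every prior, Algorithm 1 satisfies
$$
\mathbb E[\mathrm{Regret}(T)]\le C\kappa\,(1+H(A^*))^{1-\rho}\,T^\rho\log T .
$$

### 5.3 Analysis

Write $H=H(A^*)$. For a group $s$ that is nonempty at step 5 of period $t$, let $S_{s,t}$ be its members and let $a_{s,t}$ be its run's next action. The group is selected with probability $q_{s,t}=\alpha_t(S_{s,t})$. Step 1 ensures that
$$
\beta_s/2\le q_{s,t}\le2\beta_s . \tag{7}
$$
Apart from group 0, at most one group of each lifetime is nonempty. So at most $L=2+\log_2T$ groups are nonempty in any period.

We first show that entropy pays for the reassignments.

**Lemma 3.** For each power of two $\ell$,
$$
\sum_{s\ge1:\ \ell_s=\ell}\mathbb E\beta_s\le10H .
$$

*Proof.* The left side is the expected number of groups $s\geq1$ of lifetime $\ell$ that $A^*$ joins. The action $A^*$ starts in group 0, which it can leave only by a reset. An expiry moves it from group $s$ to group $s+\ell_s$, whose lifetime is longer. So it joins at most one group of lifetime $\ell$ per reset, and it suffices to bound the expected number of its resets.

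For $b\in S_s$, let $\tau=\tau(s,b)$ be the period in which $b$ leaves group $s$, or $T$ if it never does. Put
$$
W_s(b)=\frac{\alpha_\tau(b)}{\alpha_s(b)},\qquad \Psi_s=\sum_{b\in S_s}\alpha_s(b)\,\psi(W_s(b)).
$$
Posterior probabilities are martingales, so $\mathbb E_sW_s(b)=1$. It follows that
$$
\mathbb E\Psi_s=\mathbb E\sum_{b\in S_s}\alpha_\tau(b)\log W_s(b)=\mathbb E\big[\mathbf 1\{A^*\in S_s\}\log W_s(A^*)\big].
$$
The logarithms telescope over the successive groups of $A^*$. Hence
$$
\sum_s\mathbb E\Psi_s=\mathbb E\log\frac{\alpha_T(A^*)}{\alpha_0(A^*)}\le H .
$$

The probability that $A^*$ is reset from group $s$ is the expected sum of $\alpha_\tau(b)$ over the members $b$ that are reset. Members removed by the first rule of step 1 have $W_s(b)>2$. By Fact 3, they contribute at most $6\Psi_s$ to this sum.

Suppose the second rule removes a set $S'$ in period $t$. All other members were removed by the first rule, and so have $\psi(W_s(b))\ge1/3$. Applying the second inequality of Fact 3 on $S'$, and using $\beta_s>2\alpha_t(S')$, we get
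$$
\Psi_s\ge\frac{\beta_s}3-\alpha_t(S')\log\frac32\ge\frac{\alpha_t(S')}4 .
$$
These members thus contribute at most $4\Psi_s$. The expected number of resets of $A^*$ is at most $10\sum_s\mathbb E\Psi_s\le10H$. ∎

Next we bound the regret of a group's proposed actions on the event that the group contains $A^*$. Define
$$
d_t(b,a)=\mathbb E_t[V^*-f^*(a)\mid A^*=b],\qquad U_{s,t}=\sum_{b\in S_{s,t}}\alpha_t(b)\,d_t(b,a_{s,t}),
$$
with $U_{s,t}=0$ when the group is empty.

**Lemma 4.** For every $s$, we have $\mathbb E\sum_tU_{s,t}\le C\kappa\,\mathbb E[(\beta_s\ell_s)^\rho]$.

*Proof.* Condition on everything up to the opening of the group, and write $n=n_s\le T$. If $\beta_s\ell_s\le1$, then (7) gives $\sum_tU_{s,t}\le2\beta_s\ell_s\le2(\beta_s\ell_s)^\rho$. Otherwise $2\le n\le2\beta_s\ell_s$.

Consider one run of the group, started in period $\sigma$. Condition on everything that precedes the drawing of its list. For $b\in S_s$, let
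$$
X_b=\sum_t\mathbf 1\{\text{the run plays in period }t,\ b\in S_{s,t}\}\ \frac{\alpha_t(b)}{\alpha_s(b)}\,d_t(b,A_t),
$$
and let $X_b=0$ for other $b$. Step 1 gives $0\le X_b\le2n$.

Suppose $b$ is in the list. If $b\notin S_{s,\sigma}$, then $X_b=0$. Otherwise, the tower property gives
$$
\mathbb E[X_b\mid\text{list}]\le\frac{\alpha_\sigma(b)}{\alpha_s(b)}\ \mathbb E\Big[\sum_{t:\text{ the run plays}}(V^*-f^*(A_t))\ \Big|\ \text{list},\ A^*=b\Big]\le2\big(\mathcal R_{\rm loc}(n)+1\big).
$$
For the last step, note that on $\{A^*=b\}$ the best listed action has mean reward $V^*$. Given $p^*$, the run receives fresh outcomes from $p^*$ however it is scheduled. Cutting the run short only discards nonnegative terms.

Now fix $p^*$, all potential outcomes, and all random seeds other than the one generating this list. The rest of the algorithm depends on the list only through the actions the run plays. For $\mathbf a\in\mathcal A^n$, let $X^{\mathbf a}_b$ be the value of $X_b$ when the run is forced to play the sequence $\mathbf a$. These variables are independent of the list. The sequence actually played, padded if necessary, consists of listed actions. Lemma 2 with $M=2n$ therefore yields
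$$
\mathbb E\sum_b\nu_s(b)X_b\le8\big(\mathcal R_{\rm loc}(n)+1\big)+16\log n\le32\kappa n^\rho . \tag{8}
$$

By (7), the group is selected at most $2\beta_s\ell_s\le2n$ times in expectation. It therefore starts at most three runs in expectation. Also, since $\nu_s(b)=\alpha_s(b)/\beta_s$,
$$
\mathbb E\sum_{\text{runs}}\sum_b\nu_s(b)X_b=\mathbb E\sum_t\frac{q_{s,t}}{\beta_s}\,U_{s,t}\ge\frac12\,\mathbb E\sum_tU_{s,t}.
$$
Combining this with (8) gives $\mathbb E\sum_tU_{s,t}\le192\kappa n^\rho\le C\kappa(\beta_s\ell_s)^\rho$. ∎

*Proof of Proposition 2.* We may assume $H\le T$, since regret is at most $T$. Given the history and the proposed actions, the expected regret in period $t$ is
$$
\sum_sU_{s,t}+\sum_sq_{s,t}\Big(\mathbb E_t[f^*(a_{s,t})\mid A^*\in S_{s,t}]-\mathbb E_t[f^*(a_{s,t})]\Big). \tag{9}
$$

We treat the second sum as Russo and Van Roy treat a bandit with $L$ arms. Let $g_t(a)=I_t(A^*;Y_{t,a})$. Let $D_s$ be the divergence of the law of $Y_{t,a_{s,t}}$ given $A^*\in S_{s,t}$ from its posterior predictive law. Data processing gives $q_{s,t}D_s\le g_t(a_{s,t})$. By Fact 1 and the Cauchy–Schwarz inequality, the second sum is at most
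$$
\sum_s\sqrt{q_{s,t}\,g_t(a_{s,t})/2}\le\Big(\frac L2\sum_sq_{s,t}\,g_t(a_{s,t})\Big)^{1/2}.
$$
By Fact 2, its expected total over all periods is at most $\sqrt{LHT/2}\le\sqrt L\,H^{1-\rho}T^\rho$.

For the first sum in (9) we use Lemma 4. Group 0 contributes at most $C\kappa T^\rho$. For each power of two $\ell$, there are at most $T/\ell$ groups $s\geq1$ of lifetime $\ell$. By Lemma 3, the sum of $\mathbb E\beta_s$ over them is at most $\min\{10H,T/\ell\}$. Jensen's inequality gives
$$
\sum_{s\ge1:\ \ell_s=\ell}\mathbb E[(\beta_s\ell)^\rho]\le\ell^\rho\Big(\frac T\ell\Big)^{1-\rho}\min\Big\{10H,\frac T\ell\Big\}^\rho\le(10H)^{1-\rho}\,T^\rho .
$$
The last step uses $\min\{x,y\}^\rho\le x^{1-\rho}y^{2\rho-1}$. Summing over the $O(\log T)$ lifetimes completes the proof. ∎

### 5.4 Infinite Action Spaces and Approximate Targets

As in Dong and Van Roy (2018) and Russo and Van Roy (2022), one may learn a nearly optimal action in place of $A^*$. Allow $\mathcal A$ to be infinite. Let $\tilde A$ be a finitely valued random action, independent of the outcomes given $p^*$, such that $V^*-f^*(\tilde A)\le\varepsilon$ almost surely. Algorithm 1 run with the posterior of $\tilde A$ satisfies
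$$
\mathbb E[\mathrm{Regret}(T)]\le C\Big(\varepsilon T+\kappa\big(1+I(\tilde A;p^*)\big)^{1-\rho}T^\rho\Big)\log T .
$$

The proof changes in two places. First, the telescoping sum in Lemma 3 and the sum in Fact 2 both equal the mutual information between $\tilde A$ and the history, which is at most $I(\tilde A;p^*)$. Second, a run whose list contains $\tilde A$ has regret at most $\mathcal R_{\rm loc}(n)+1+n\varepsilon$. This adds $C\varepsilon\sum_s\ell_s\le C\varepsilon T\log T$ to the total.

## 6 A Bound at a Single Horizon

The constant $\kappa$ involves all horizons up to $T$. If we accept $\log|\mathcal A|$ in place of entropy, one horizon suffices.

**Proposition 3.** Let $|\mathcal A|\ge2$ and $n\le T$, and put $r=\mathcal R_{\rm loc}(n)+\sqrt{2n\log T}$. For every family and prior, some policy has expected regret at most
$$
Cr\Big(\frac Tn+\log|\mathcal A|\,\log^2T\Big).
$$
If $\mathcal Y$ is finite, the same bound holds for the minimax regret $\mathcal R(\mathcal A,T)$.

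*Proof.* We may assume $n\ge400$, since otherwise $rT/n\ge T/20$. We let the procedure below continue past period $T$ when needed, counting only the regret before $T$.

*Attempts.* An *attempt* has a target $v$ and a length $\ell\le n$. It draws a list of $n^2$ actions independently from $\nu$, the current posterior of $A^*$ conditioned on $V^*\ge v$. If that event has posterior probability zero, any list is used. It then runs $\pi_{B,n}$ on the set $B$ of listed actions for $\ell$ periods. It *aborts* as soon as its cumulative shortfall $\sum(v-R(Y_{t,A_t}))$ exceeds $32r$. Otherwise it *succeeds*.

Let $\mathbb P'$ denote probability given the past and $V^*\ge v$. Suppose $A^*$ equals a listed action. The shortfall is then at most the cumulative regret plus a martingale with increments of variance at most $1/4$. By Doob's inequality, its maximum has expectation at most $\mathcal R_{\rm loc}(n)+1+\sqrt n\le2r$. The attempt therefore aborts with conditional probability at most $1/16$.

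Let $W(b)$ be the $\mathbb P'$-posterior probability of $A^*=b$ after the attempt, divided by $\nu(b)$. Put $X_b=\mathbf 1\{\text{abort}\}\min\{W(b),2\}$. For listed $b$,
$$
\mathbb E'[X_b\mid\text{list}]\le\mathbb P'(\text{abort}\mid\text{list},A^*=b)\le1/16 .
$$
As in Lemma 4, $X_b$ depends on the list only through the actions played. Lemma 2 with $M=2$ gives
$$
\mathbb E'\sum_b\nu(b)X_b\le\frac14+\frac{16\log n}n\le\frac12 .
$$
Now $\sum_b\nu(b)W(b)=1$, and $w\le\min\{w,2\}+\psi(w)$ by Fact 3. Hence
$$
\mathbb P'(\text{abort})\le\frac12+\mathbb E'\sum_b\nu(b)\,\psi(W(b)).
$$
The last term is the expected reduction in the entropy of $A^*$ under $\mathbb P'$. Summing over consecutive attempts with a common target, up to any bounded stopping time, gives
$$
\mathbb E'[\text{number of attempts}]\le2\,\mathbb E'[\text{number of successes}]+2\log|\mathcal A|. \tag{10}
$$

Stopping at the first success shows that $\lceil4(1+\log|\mathcal A|)\rceil$ consecutive attempts all abort with $\mathbb P'$-probability at most $1/2$. Consequently
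$$
N=\lceil4(1+\log|\mathcal A|)\rceil\,\lceil2\log_2T\rceil
$$
consecutive attempts all abort with $\mathbb P'$-probability at most $T^{-2}$.

*The policy.* Maintain an interval $[x,x+w]$, initially $[0,1]$. While $w\ge99r/n$, carry out the following search phase.

- Make up to $N$ attempts with target $v=x+2w/3$ and length $\ell=\lceil99r/w\rceil$.
- At the first success, discard the lowest third of the interval and end the phase.
- If no attempt succeeds, discard the highest third.

There are $O(\log T)$ search phases. After them, make attempts with target $x$ and length $n$ until period $T$.

*Regret.* Let $E$ be the event that the following two statements hold.

- On every block of at most $n$ consecutive periods before $T$, observed and mean rewards differ in total by at most $r$.
- No search phase with $V^*\ge v$ ends without a success.

By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(E^c)\le C(\log T)/T^2$. So $E^c$ contributes $O(1)$ to expected regret.

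On $E$, a success in a search phase completed before $T$ implies $V^*\ge v-33r/\ell\ge x+w/3$. The interval therefore contains $V^*$ throughout the first $T$ periods. Each attempt then incurs regret at most $\ell w+(32r+1)+r\le134r$.

The search uses $O(\log|\mathcal A|\log^2T)$ attempts. The final stage has at most $T/n+1$ successes. By (10), given $V^*\ge x$, it uses at most $2(T/n+1+\log|\mathcal A|)$ attempts in expectation. This proves the first claim, and the minimax theorem gives the second. ∎

## 7 Sharpness of the Bounds

In this section $\rho=1/2$.

### 7.1 Thompson Sampling Needs Convexity

Let $\mathcal A=\mathbb Z_K$ with $K=2T$. A model consists of an action $b$ and keys $k_a\in\mathbb Z_K$. Action $a$ yields reward $\mathbf 1\{a=b\}$. It also reveals a fresh fair bit $\xi$ and the residue $k_a+\xi b$.

Repeating any action until both values of $\xi$ appear reveals $b$, in three periods on average. So $\mathcal R(B,n)\le3$ for all $B$ and $n$.

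Under the uniform prior, $H(A^*)=\log(2T)$. Until it finds $b$, Thompson sampling never repeats an action, so the residues it sees are independent of $b$. Its expected regret is therefore at least $T/2$. Algorithm 1 has expected regret $O(\sqrt T\log^{3/2}T)$.

### 7.2 Both Logarithms in Corollary 1 Are Needed

Consider full information with arbitrary distributions over binary reward vectors. Russo and Van Roy show that the information ratio is at most $1/2$. Exponential weights and Fano's inequality give the classical rate $\mathcal R(B,n)\asymp\sqrt{n\log|B|}$ for $2\le|B|\le e^n$. With $|\mathcal A|\ge T$ we get $\kappa^2\asymp\log T$, so the lower bound in Corollary 1 is attained. Letting $\log|\mathcal A|$ grow up to $T$ also shows that the power of $H(A^*)$ in (1) and (2) cannot be reduced.

For the upper bound, let $\mathcal A=\{0,\dots,K\}$, and let $\mathcal P$ consist of the Bernoulli bandits with nondecreasing means. This family is convex. The largest action in any subset is optimal in that subset, so $\kappa=1$.

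Take $A^*$ to be the smallest optimal action, and put $u=2^{-K-1}$ and $T=u^{-2}$. For $k=1,\dots,K$, assign prior probability $2^{-k-1}$ to the means
$$
f_k(a)=\tfrac12+u2^k\mathbf 1\{a\ge k\}.
$$
Assign the remaining probability, which is at least $1/2$, to constant means $1/2$. Thompson sampling plays action 0 with probability at least $1/2$, so $\Delta\ge Ku/4$. Bounding mutual information by the expected divergence from a fair coin gives
$$
J\le\sum_{k=1}^K2^{-k-1}\cdot2^{-k}\cdot4(u2^k)^2=2Ku^2 .
$$
Hence $\Gamma(T)\ge K/48$, which is of order $\log T$.

### 7.3 Entropy Cannot Replace $\log|\mathcal A|$ in Proposition 3

Let $d$ be a large even integer and let $T=d^4$. A model is a pair $(x,\sigma)\in\{0,1\}^d\times\{0,1\}$. There is one safe action, which yields reward $1/2$ and no information. Each risky action $a\in\{0,1\}^d$ yields reward $\sigma\mathbf 1\{a=x\}$. With probability $d^{-2}$, it also reveals a uniformly random binary vector and that vector's inner product with $x$ modulo 2.

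On a subset $B$, at most $\log_2|B|+2$ parities are needed on average to eliminate all candidates other than $x$. One more play tests any survivor. Thus $\mathcal R_{\rm loc}(n)\le\min\{n,C\sqrt T\log T\}$ for $n\le T$, and $\kappa\le CT^{1/4}\sqrt{\log T}$.

Let $x$ be uniform and, independently, let $\sigma=1$ with probability $1/d$. Then $H(A^*)\le2\log2$. For any policy, couple the trajectories for $\sigma=0$ and $\sigma=1$ so that they agree until $x$ is first played.

When $\sigma=0$, the first $d^3/8$ risky plays reveal more than $d/2$ parities with probability at most $1/4$. Given $d/2$ parities, $x$ is uniform over at least $2^{d/2}$ strings. So, with probability at least $1/2$, these plays miss $x$. On that event, either the trajectory for $\sigma=0$ makes at least $d^3/8$ risky plays, or the trajectory for $\sigma=1$ never plays $x$. Expected regret is therefore at least
$$
\frac12\min\Big\{\Big(1-\frac1d\Big)\frac{d^3}{16},\ \frac T{2d}\Big\}\ge\frac{T^{3/4}}{64}.
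$$

This matches Proposition 2 up to logarithms. Bound (3) with $n=T$, and with $H(A^*)$ in place of $\log|\mathcal A|$, would instead give $O(\sqrt T\log^3T)$. A bound in terms of entropy must therefore take the shorter horizons into account, as $\kappa$ does.

## 8 Conclusion

We have shown that a regret rate $n^\rho$, with $\rho\geq1/2$, that is attainable on all small action sets extends to the whole problem at a cost governed by the entropy of the optimal action. For convex families Thompson sampling carries out this extension unaided, and its information ratio measures the difficulty of the small subproblems. Its near-optimality in the settings studied by Russo and Van Roy is thus an instance of a general property of convex families.

Our benchmark is a worst case over subproblems, so the results do not compare Thompson sampling with the optimal policy for a particular prior. Algorithm 1 also presumes access to the posterior and to the policies $\pi_{B,n}$, and we make no claim about its computational cost. We do not know whether the logarithms in (1)–(3) can be removed.

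## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- K. Amin, M. Kearns and U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.
- A. Bakhtiari, T. Lattimore and C. Szepesvári. Thompson sampling for bandit convex optimisation. *COLT*, 2025.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
- D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.
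- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 2012.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
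- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
- D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 2022.
- M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
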